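# How Small Can an Equivalence Region Be? A Minimax Optimal Working Set Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A working set algorithm can guarantee progress by keeping every term of the objective that matters inside an "equivalence region." Smaller regions give smaller subproblems but more iterations. We determine the best possible trade-off. For the minimum norm point of a high-dimensional polyhedron, with initial gap $\Delta_0$ and regions of radius $r$, the minimax number of iterations is $(\Delta_0/r^2)^{1/3}$, with an error of at most one iteration. The lower bound holds for randomized algorithms and for regions of any shape, measured by mean width. The upper bound comes from TaperWS, a new algorithm for strongly convex problems with piecewise linear structure. We also compute, exactly for every iteration budget, the optimal radius when an algorithm knows only that its subproblem agrees with the objective on the region. That radius is larger by a factor tending to $\sqrt2$, so working sets are strictly stronger than ball optimization oracles.

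## 1 Introduction

Fast solvers for sparse regression and support vector machines spend most of their time on a small part of the data (Fan et al., 2008; Friedman et al., 2010; Massias et al., 2018). They choose a working set, solve the resulting subproblem, and repeat.

Johnson and Guestrin (2018) gave this strategy a geometric foundation. Their algorithm, BlitzWS, picks a teardrop-shaped region and builds a subproblem that matches the full problem there. The size of the teardrop determines how much the suboptimality gap must fall. The largest such region is the ball of their screening test, BlitzScreen, which solves the problem in one iteration.

The teardrop comes from a bound on a single iteration. This leaves a basic question: *how small can the regions of any working set algorithm be, if it must finish in $T$ iterations?* We know of no lower bound for this question. Bounds for ball oracles (Carmon et al., 2020) do not apply, because a constraint that enters a working set is revealed in full, including its behavior far from the region.

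We answer the question with a sharp constant. For the minimum norm problem, the iteration counts at radius $r$ are as follows.

| Method | Iterations |
|---|---|
| BlitzWS guarantee, to leading order | $2\,(\Delta_0/r^2)^{1/3}$ |
| Best method using only equivalence, to leading order (Theorem 4.1) | $2^{1/3}(\Delta_0/r^2)^{1/3}$ |
| Best working set method, to within one iteration (Corollary 2.2) | $(\Delta_0/r^2)^{1/3}$ |

The exponent is familiar from earlier upper bounds and from ball oracles. Our contributions are the lower bound for working sets, an algorithm that meets it, and the separation between the last two rows.

In §2, we define the model for a simple constrained problem and state the minimax theorem. In §3, we develop TaperWS for general piecewise problems. In §4, we compare working sets with ball oracles. We close in §5, and the appendices contain the proofs.

## 2 Equivalence regions for a simple constrained problem

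We begin with the problem

$$
\text{minimize}\ \ \tfrac12\|x\|^2\quad\text{over }x\in\mathbb R^n,\qquad\text{s.t.}\ \ \langle a_i,x\rangle\le b_i,\quad i=1,\dots,m. \tag{PMN}
$$

The dual of the lasso has this form. We are given a feasible point $y_0\ne0$, so the initial gap is $\Delta_0=\frac12\|y_0\|^2$. Throughout, $x^\star$ denotes the solution and $B(c,r)$ a closed ball.

### 2.1 Region methods

During iteration $t$, a *region method* names a nonempty compact set $S_t\subseteq B(0,3\|y_0\|)$. It then receives every constraint that is tight or violated at some point of $S_t$. After $T$ iterations, it outputs a point.

The method may be adaptive and randomized. It may keep everything it receives, and its computation is unlimited. Any larger constant could replace the 3.

### 2.2 Measuring the size of a region

To compare regions of different shapes, we use the *mean radius*

$$
w(S)=\mathbb E\max_{x\in S}\langle\omega,x\rangle,\qquad \omega\text{ uniform on the unit sphere}.
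$$

This is half the mean width. It measures how many unrelated constraints a region admits. Suppose $y_0\in S$, and draw a constraint with a uniform unit normal and a slack at $y_0$ that is uniform on $[0,4\|y_0\|]$. This constraint enters the working set with probability exactly $w(S)/(4\|y_0\|)$.

A ball of radius $r$ has mean radius $r$. A capsule of radius $r$ around a segment of length $\ell$ has mean radius between $r$ and $r+\ell/\sqrt n$.

### 2.3 The minimax region size

Let $r^\star(T,n)$ be the infimum of all $r$ with the following property. Some $T$-iteration region method always keeps $w(S_t)\le r\sqrt{\Delta_0}$, and it returns $x^\star$ with probability at least $1/2$ on every instance of (PMN) in $\mathbb R^n$.

**Theorem 2.1 (Minimax size of equivalence regions).** *There is an absolute constant $C$ such that, for all $T,n\ge1$,*

$$
\frac1{T\sqrt{T+1}}-C\sqrt{\frac{\log 2T}{n}}\ \le\ r^\star(T,n)\ \le\ \frac1{T^{3/2}}+\frac C{\sqrt n}.
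$$

We prove the lower bound in Appendix A and the upper bound in Appendix E. Since $T^2(T+1)<(T+\frac13)^3$, we obtain the iteration count.

**Corollary 2.2 (Minimax number of iterations).** *Fix $Z=(\Delta_0/r^2)^{1/3}$. For all sufficiently large $n$, the least number of iterations that suffices with regions of mean radius at most $r$ lies in $(Z-\frac13,\,Z+1]$.*

For $T=1$, the lower bound tends to a radius of $\sqrt{\Delta_0/2}$. This is the radius of BlitzScreen, so that test is optimal among regions of all shapes. At the other extreme, $\lceil n^{1/3}\rceil$ iterations suffice with regions whose mean radius is $O(\|y_0\|/\sqrt n)$, like that of a line segment. Regions this small require $\Omega((n/\log n)^{1/3})$ iterations.

### 2.4 A chain of hidden constraints

The hard instance is a chain in which each constraint reveals the direction needed to find the next one. Scale so that $\|y_0\|=2$. Let $e_0=-y_0/2,\ e_1,\dots,e_{T+1}$ be orthonormal, and write $\zeta_j(x)=\langle e_j,x-y_0\rangle$.

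Choose $1=L_0>L_1>\dots>L_T>0$ and positive weights $\nu_1,\dots,\nu_{T+1}$ that sum to one. With $L_{-1}=\nu_0=1$, define

$$
G_j=\sqrt{L_{j-1}/\nu_j},\qquad s_j=\sqrt{L_{j-1}\nu_j}.
$$

The constraints are

$$
G_j\,\zeta_j(x)-G_{j+1}\,\zeta_{j+1}(x)\le L_{j-1}-L_j,\qquad j=0,\dots,T. \tag{1}
$$

**Lemma 2.3.** *The point $y_0$ satisfies (1), and the solution of (PMN) under (1) is $x^\star=y_0+\sum_{j=0}^{T+1}s_je_j$.*

In Appendix A, we tune the parameters so that constraints $1,\dots,T$ all lie at nearly the same distance from $y_0$. A region of slightly smaller mean radius then advances at most one link per iteration. The same proof covers hinge losses and algorithms that perform the line search of BlitzWS.

## 3 TaperWS working set algorithm

### 3.1 Piecewise problems and relaxed objectives

We now turn to the formulation of Johnson and Guestrin (2018):

$$
\text{minimize}\ \ f(x):=\psi(x)+\sum_{i=1}^m\phi_i(x). \tag{P}
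$$

All functions are closed, proper and convex, and $\psi$ is 1-strongly convex. Constraints enter as indicator functions.

Call $\phi_i$ *idle* on a region $S_t$ if it equals an affine function $\ell_i$ on a neighborhood of $S_t$. In that case $\ell_i\le\phi_i$ everywhere. The working set $W_t$ may be any set that contains all terms that are not idle. Replacing the remaining terms with their $\ell_i$ gives the relaxed objective $f_t$. Thus

$$
f=f_t+\chi_t,\qquad \chi_t=\sum_{i\notin W_t}(\phi_i-\ell_i).
$$

The omitted part $\chi_t$ is nonnegative and vanishes near $S_t$. It is also *convex*, and TaperWS is designed to exploit this.

### 3.2 Measuring progress with a safe ball

We start from a point $y_0$ with $f(y_0)<\infty$ and a 1-strongly convex function $f_0\le f$ with minimizer $\bar x$. Define

$$
\Delta_0=f(y_0)-f_0(\bar x),\qquad x_0=\tfrac12(y_0+\bar x),\qquad \rho^2=\Delta_0-\tfrac14\|y_0-\bar x\|^2.
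$$

Then $B(x_0,\rho)$ is the BlitzScreen ball, and we assume $\rho>0$. For (PMN) we take $f_0=\psi$, which gives $2\rho^2=\Delta_0$.

TaperWS maintains three points $x_t,y_t,v_t$, with $v_0=x_0$. We analyze them using

$$
E(x)=f(x)-f(x^\star)-\tfrac12\|x-x^\star\|^2,\qquad
\Phi_t=E(y_t)+\|v_t-x^\star\|^2+\|v_t-x_t\|^2.
$$

Strong convexity gives $E\ge0$, so

$$
\|x_t-x^\star\|^2\le2\Phi_t. \tag{2}
$$

The algorithm cannot evaluate $\Phi_t$. It instead tracks a number $D_t\ge2\Phi_t$, starting from $D_0=2\rho^2$.

### 3.3 Quantifying progress during iteration $t$

For a parameter $q\in(0,1)$, define

$$
\begin{aligned}
x(q)&=\operatorname*{argmin}_x\ (1-q^2)f_t(x)+q^2\|x-v_{t-1}\|^2+\tfrac q2\|x-x_{t-1}\|^2,\\
y(q)&=q^2y_{t-1}+(1-q^2)\,x(q).
\end{aligned} \tag{3}
$$

Given $q$ and a subgradient $u\in\partial\chi_t(y(q))$, the update is

$$
x_t=x(q),\qquad y_t=y(q),\qquad v_t=x_t+\tfrac12\big[q(x_t-x_{t-1})-(1-q)u\big]. \tag{4}
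$$

**Lemma 3.1.** *If $\chi_t$ vanishes on $B\big(qy_{t-1}+(1-q)x_{t-1},\,\tau\big)$, then*

$$
\Phi_t\le q^2\Phi_{t-1}+\tfrac12(1-q)^2\|u\|^2-q\tau\|u\|.
$$

We prove this lemma in Appendix B.

### 3.4 A new teardrop

Lemma 3.1 dictates the shape of the region. Given a progress coefficient $\xi_t\in(0,1)$, set $D_t=(1-\xi_t)D_{t-1}$. For $\sqrt{1-\xi_t}\le q\le1$, let

$$
\sigma_t(q)=\sqrt{q^2D_{t-1}-D_t},\qquad \tau_t(q)=\frac{1-q}{q}\,\sigma_t(q).
$$

The equivalence region is

$$
S_t=\bigcup_{\sqrt{1-\xi_t}\,\le\, q\,\le\,1}B\big(qy_{t-1}+(1-q)x_{t-1},\ \tau_t(q)\big). \tag{5}
$$

It lies in the capsule of radius $r_t=\max_q\tau_t(q)$ around $[y_{t-1},x_{t-1}]$. We then choose $q$ so that $\|u\|$ takes the value that minimizes the bound in Lemma 3.1.

**Lemma 3.2.** *There exist $q\in[\sqrt{1-\xi_t},1)$ and $u\in\partial\chi_t(y(q))$ such that*

$$
(1-q)\|u\|=\sigma_t(q). \tag{6}
$$

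The proof is in Appendix C. For constrained problems, (6) has a simple meaning. We follow the curve $y(q)$ away from $y_{t-1}$ until it meets an omitted constraint, and $u$ is a multiple of that constraint's normal. If no constraint is met, we stop at $q=\sqrt{1-\xi_t}$ with $u=0$.

### 3.5 TaperWS definition and convergence guarantee

> **Algorithm 1: TaperWS for solving (P)**
>
> **input** $y_0$, $f_0$, and an iteration budget $T$
>
> **initialize** $v_0=x_0=\frac12(y_0+\bar x)$ and $D_0=2\rho^2$
>
> **for** $t=1,\dots,T-1$:
> 1. Choose $\xi_t\in(0,1)$, and set $D_t=(1-\xi_t)D_{t-1}$.
> 2. Form $f_t$ from the region (5).
> 3. Find $q$ and $u$ that satisfy (6).
> 4. Update $x_t,y_t,v_t$ by (4).
>
> Form $f_T$ from the region $S_T=B(x_{T-1},\sqrt{D_{T-1}})$.
>
> **return** $\operatorname{argmin}f_T$

**Theorem 3.3 (Convergence bound for TaperWS).** *Algorithm 1 returns $x^\star$. For $1\le t<T$,*

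$$
\|x_t-x^\star\|^2\le D_t=2\rho^2\prod_{j=1}^t(1-\xi_j)
\qquad\text{and}\qquad
D_t^{1/3}=D_{t-1}^{1/3}-r_t^{2/3}.
$$

*In particular, the schedule $D_t=D_0(1-t/T)^3$ solves (P) exactly in $T$ iterations, with every region inside a capsule of radius $\sqrt2\,\rho/T^{3/2}$.*

We prove this result in Appendix D. For (PMN), the radius is $\sqrt{\Delta_0}/T^{3/2}$.

### 3.6 Bottlenecks of TaperWS

Our bounds count working sets. Within an iteration, the search for $q$ solves (3) for several values of $q$ on the same working set, and it consults the omitted terms along the curve $y(q)$. We assume these steps are exact.

For (PMN), the search needs no information beyond the model of §2.1. We can postpone it by enlarging the next region to cover the whole curve. Appendix E shows that this adds only $O(\|y_0\|/\sqrt n)$ to the mean radius.

Our model does charge for every inspection of new constraints. An algorithm that reads the normal of a limiting constraint before choosing its next region has used an extra iteration.

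### 3.7 Relation to prior algorithms

Equivalence regions, teardrops and capsules are due to Johnson and Guestrin (2018), and a cube-root progress law appears already in their conference papers (2015, 2016). For small $\xi_t$, their teardrop has radius at most $(1+o(1))\sqrt{8\Delta_{t-1}}\,(\xi_t/3)^{3/2}$, with equality when their two iterates are close. Their guarantee therefore lowers $\Delta_t^{1/3}$ by about $\frac12r^{2/3}$ per iteration, while Theorem 3.3 lowers $D_t^{1/3}$ by $r^{2/3}$. This compares guarantees, and we do not claim that BlitzWS attains its bound. TaperWS also needs no rule for retaining previously active constraints.

Several ingredients come from accelerated first-order methods. Equation (6) resembles the step size condition of Monteiro and Svaiter (2013). Functions like $E$ appear in the analyses of Van Scoy et al. (2018) and Taylor and Drori (2023). Bubeck et al. (2015) measure progress by a shrinking ball around the solution.

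Our lower bounds use the standard technique of a randomly rotated chain (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). For smooth minimization, Drori (2017) and Drori and Taylor (2022) tuned chains to obtain exact constants.

## 4 Working sets versus ball oracles

### 4.1 The exact cost of using only equivalence

What is lost if we ignore the convexity of $\chi_t$? An *equivalence oracle* receives a region $S_t$ and returns any closed 1-strongly convex $f_t\le f$ that equals $f$ near $S_t$. This also covers relaxations that replace terms with nonlinear subfunctions that lower bound them. Define

$$
R_T^2=\min_{1=L_0>L_1>\dots>L_T=0}\ \sum_{j=1}^T\frac{L_{j-1}}{(L_{j-1}-L_j)^2}. \tag{7}
$$

**Theorem 4.1 (Exact minimax radius for equivalence oracles).**

*(a) For every instance of (P), $T$ queries with capsules of radius $\rho/R_T$ suffice to find $x^\star$.*

*(b) Fix $T$, $k$, and a ratio $r/\rho<1/R_T$. Consider a randomized $T$-query method whose regions each lie in $B(0,3\|y_0\|)$ and within distance $r$ of some $k$-dimensional affine subspace. If $n$ is large enough, there are an instance of (PMN) and a valid oracle for which the method finds $x^\star$ with probability at most $1/4$.*

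*(c) With $H_T=\sum_{j\le T}1/j$, we have $\frac14T^3\le R_T^2\le\frac14T(T+1)(T+H_T)$.*

We prove this theorem in Appendix F. By part (c), $R_T^2<T^3/2$ for all $T\ge4$. From four iterations onward, TaperWS therefore succeeds at a radius where every method based on equivalence alone fails. The ratio between the two radii tends to $\sqrt2$.

### 4.2 Relation to prior oracle bounds

Carmon et al. (2020) minimize a convex function with $\tilde O((R/r)^{2/3})$ calls to an oracle that optimizes over balls of radius $r$, where $R$ is the initial distance to a solution. They prove an $\Omega((R/r)^{2/3})$ lower bound for an oracle that reveals the function on such a ball. Carmon et al. (2022) remove the bisection from this type of acceleration, and Richtárik and Li (2026) sharpen the analysis of the unaccelerated method. None of these results identifies the minimax constant.

An equivalence oracle can simulate both kinds of ball oracle. Theorem 4.1(b) thus applies to them as well, and TaperWS goes below their limit.

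## 5 Discussion

We determined how small equivalence regions can be. For the minimum norm problem in high dimension, a teardrop is optimal among all shapes to within one iteration. Reaching that optimum requires a fact beyond equivalence, namely that the terms left out of the working set add up to a convex function.

Our results have three limitations. The lower bound is sharp only when $n$ is large compared with $T^3\log 2T$. Mean radius models working set size only when the irrelevant constraints are isotropic. Finally, we assumed exact subproblem solutions and ran no experiments, so it remains to be seen whether the smaller regions repay the cost of the search in practice.

## Appendix A. Proof of Lemma 2.3 and the lower bound in Theorem 2.1

*Proof of Lemma 2.3.* The right sides of (1) are nonnegative, so $y_0$ is feasible. Since $G_js_j=L_{j-1}$, every constraint is tight at the proposed point, which equals $-e_0+\sum_{j\ge1}s_je_j$. Take the multipliers $\mu_j=\sum_{i>j}\nu_i>0$. Because $\mu_0G_0=1$ and $\nu_jG_j=s_j$,

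$$
\sum_{j=0}^T\mu_j(G_je_j-G_{j+1}e_{j+1})=e_0-\sum_{j=1}^{T+1}s_je_j=-x^\star .
$$

These are the optimality conditions. ∎

*Proof of the lower bound.* We have $\|y_0\|=2$ and $\Delta_0=2$. Take $C\ge10$. We may assume the claimed bound is positive, which implies $n\ge4(T+1)$.

**Choosing the parameters.** Start from

$$
L_j=\frac{(T-j)(T-j+1)}{T(T+1)},\qquad \nu_1=\dots=\nu_T=\frac1T. \tag{8}
$$

To make these admissible, we *perturb* them: set $L_T=\varepsilon^2$ and $\nu_{T+1}=\varepsilon$, and multiply the other weights by $1-\varepsilon$. Then $G_{T+1}\to0$ as $\varepsilon\to0$.

For $1\le j\le T$, the boundary of constraint $j$ is at distance

$$
d_j=\frac{L_{j-1}-L_j}{\sqrt{G_j^2+G_{j+1}^2}}
$$

from $y_0$. With $i=T-j+1$, the values (8) satisfy

$$
L_{j-1}-L_j=\frac{2i}{T(T+1)},\qquad L_{j-1}+L_j=\frac{2i^2}{T(T+1)}.
$$

Hence $d_j\to d:=\sqrt2/(T\sqrt{T+1})$. Fix $\varepsilon$ so that every $d_j\ge d-1/n$.

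**A simulated run.** Consider a method that always has $w(S_t)\le d-C\sqrt{2\log(2T)/n}$, and condition on its random bits. Draw $e_1,\dots,e_{T+1}$ as a uniformly random orthonormal frame in $e_0^\perp$.

In the *simulated run*, iteration $t$ is answered using only constraints $0,\dots,t-1$. Then $S_t$ depends only on $e_1,\dots,e_{t-1}$, and the output depends only on $e_1,\dots,e_T$. Since $x^\star$ contains the term $s_{T+1}e_{T+1}\ne0$, this output equals $x^\star$ with probability zero. It remains to show that the real and simulated runs agree with probability at least $3/4$.

**The runs agree.** Fix $t\le j\le T$, and condition on $e_1,\dots,e_{t-1}$. Let $P$ project onto the orthogonal complement of $e_0,\dots,e_{t-1}$. The unit normal $a$ of constraint $j$ is uniform on the unit sphere of this $(n-t)$-dimensional space. The constraint is tight or violated on $S_t$ exactly when

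$$
h(a):=\max_{x\in S_t}\langle a,x-y_0\rangle\ge d_j .
$$

The function $h$ is convex, positively homogeneous and 8-Lipschitz. For a standard Gaussian vector $\gamma$, Jensen's inequality gives

$$
\mathbb E\|P\gamma\|\cdot\mathbb Eh(a)=\mathbb Eh(P\gamma)\le\mathbb Eh(\gamma)=\mathbb E\|\gamma\|\cdot w(S_t).
$$

We have $\mathbb E\|\gamma\|\le\sqrt n$ and $\mathbb E\|P\gamma\|\ge\sqrt{n-T-1}$. Using $0\le w(S_t)\le d$, we get

$$
\mathbb Eh(a)\le\Big(1+\frac{T+1}n\Big)w(S_t)\le w(S_t)+\frac2n.
$$

Thus $d_j-\mathbb Eh(a)\ge C\sqrt{\log(2T)/n}$.

Lévy's inequality states that a $\Lambda$-Lipschitz function on the unit sphere of $\mathbb R^N$ exceeds its mean by $s$ with probability at most $2e^{-cNs^2/\Lambda^2}$, where $c>0$ is absolute (Ledoux, 2001). For $C$ large enough, it gives $\Pr[h(a)\ge d_j]\le1/(4T^2)$. A union bound over the pairs $(t,j)$ shows that the runs agree with probability at least $3/4$. So the success probability is at most $1/4$ on some instance. ∎

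**Two extensions.** The proof is unchanged if we reveal $e_t$ after iteration $t$. The method then knows the value of every constraint on $\operatorname{span}(e_0,\dots,e_t)$. This subspace contains $y_0$ and all normals received so far. A line search within it, such as that of BlitzWS, therefore yields no new information.

Also, every $\mu_j\le1$. Replacing each constraint in (1) by the hinge loss of its violation leaves $x^\star$ and $\Delta_0$ unchanged, so the bound holds for hinge losses too.

## Appendix B. Proof of Lemma 3.1

Write $\theta=1-q^2$, $\lambda=1-q$, and $c=qy_{t-1}+\lambda x_{t-1}$. Define

$$
z=x_t-x^\star,\qquad \delta=x_t-x_{t-1},\qquad p=v_{t-1}-x_t,\qquad p'=v_t-x_t=\tfrac12(q\delta-\lambda u).
$$

Optimality in (3) gives a $g\in\partial f_t(x_t)$ with $\theta g=2q^2p-q\delta$. Therefore

$$
\theta g+\lambda u=2q^2p-2p'. \tag{9}
$$

**The relaxed objective.** Let $E_t(x)=f_t(x)-f(x^\star)-\frac12\|x-x^\star\|^2$. This function is convex, and $E=E_t+\chi_t\ge E_t$. Strong convexity of $f_t$, together with $f_t(x^\star)=f(x^\star)-\chi_t(x^\star)$, gives

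$$
E_t(x_t)\le\langle g,z\rangle-\|z\|^2-\chi_t(x^\star). \tag{10}
$$

**The omitted terms.** Apply the subgradient inequality for $u$ at $x^\star$, and at a point of $B(c,\tau)$ that maximizes $\langle u,\cdot\rangle$:

$$
\chi_t(y_t)\le\chi_t(x^\star)+\langle u,y_t-x^\star\rangle,\qquad
\chi_t(y_t)\le\langle u,y_t-c\rangle-\tau\|u\|.
$$

Average these with weights $\lambda$ and $q$. Since $y_t-qc-\lambda x^\star=\lambda(z+q\delta)$,

$$
\chi_t(y_t)\le\lambda\chi_t(x^\star)+\lambda\langle u,z+q\delta\rangle-q\tau\|u\|. \tag{11}
$$

**Combining the bounds.** Convexity of $E_t$ gives $E(y_t)\le q^2E(y_{t-1})+\theta E_t(x_t)+\chi_t(y_t)$. Insert (9)–(11), and drop $(\lambda-\theta)\chi_t(x^\star)\le0$:

$$
E(y_t)\le q^2E(y_{t-1})+2\langle q^2p-p',z\rangle-\theta\|z\|^2+\lambda q\langle u,\delta\rangle-q\tau\|u\|.
$$

By definition,

$$
\Phi_t=E(y_t)+\|p'+z\|^2+\|p'\|^2,\qquad
\Phi_{t-1}=E(y_{t-1})+\|p+z\|^2+\|p+\delta\|^2.
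$$

After substitution, all terms that contain $z$ cancel, leaving

$$
\Phi_t-q^2\Phi_{t-1}\le 2\|p'\|^2+\lambda q\langle u,\delta\rangle-q^2\big(\|p\|^2+\|p+\delta\|^2\big)-q\tau\|u\|.
$$

The first two terms sum to $\frac12q^2\|\delta\|^2+\frac12\lambda^2\|u\|^2$. The inequality $\|p\|^2+\|p+\delta\|^2\ge\frac12\|\delta\|^2$ completes the proof. ∎

## Appendix C. Proof of Lemma 3.2

The point $x(q)$ is a proximal point of $f_t$ whose step size and center vary continuously with $q$. So $x(q)$ is continuous on $(0,1)$. It is also bounded, because its center lies in $[v_{t-1},x_{t-1}]$ and proximal maps do not increase the distance to $\operatorname{argmin}f_t$. Hence $y(q)\to y_{t-1}$ as $q\to1$.

Let $I$ be the set of $q\in[\sqrt{1-\xi_t},1)$ for which some $u\in\partial\chi_t(y(q))$ has $(1-q)\|u\|\le\sigma_t(q)$. Since $\chi_t$ vanishes near $y_{t-1}\in S_t$, the set $I$ contains all $q$ close to 1. It is relatively closed, because $\partial\chi_t$ has a closed graph (Rockafellar, 1970, Theorem 24.4). Let $q$ be its least element.

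If $q=\sqrt{1-\xi_t}$, then $\sigma_t(q)=0$ and (6) holds. Otherwise, since $\partial\chi_t(y(q))$ is convex, it suffices to find an element with norm at least $\sigma_t(q)/(1-q)$.

**Case 1: $y(q)$ is not interior to $\operatorname{dom}\chi_t$.** The subdifferential is nonempty, so it is unbounded (ibid., Theorem 23.4).

**Case 2: $y(q)$ is interior to $\operatorname{dom}\chi_t$.** As $q'\uparrow q$, the sets $\partial\chi_t(y(q'))$ are eventually nonempty and uniformly bounded (ibid., Theorem 24.7). Their elements have norm greater than $\sigma_t(q')/(1-q')$, because $q'\notin I$. Any limit point is the required element. ∎

## Appendix D. Proof of Theorem 3.3

We show $\Phi_t\le D_t/2$ by induction. Since $f(x^\star)\ge f_0(\bar x)+\frac12\|x^\star-\bar x\|^2$,

$$
E(y_0)\le\Delta_0-\tfrac12\|x^\star-\bar x\|^2-\tfrac12\|x^\star-y_0\|^2=\rho^2-\|x_0-x^\star\|^2. \tag{12}
$$

Thus $\Phi_0\le\rho^2=D_0/2$. For $t\ge1$, equation (6) gives $q\tau_t(q)\|u\|=\sigma_t(q)^2$. Lemma 3.1 then yields

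$$
\Phi_t\le\tfrac12q^2D_{t-1}-\tfrac12\sigma_t(q)^2=\tfrac12D_t .
$$

By (2), $\|x_t-x^\star\|^2\le D_t$. In particular $x^\star\in S_T$, so $f_T=f$ near $x^\star$. It follows that $x^\star$ minimizes $f_T$.

For the radius, Hölder's inequality gives

$$
D_{t-1}=\frac{\tau_t(q)^2}{(1-q)^2}+\frac{D_t}{q^2}\ \ge\ \big(\tau_t(q)^{2/3}+D_t^{1/3}\big)^3
$$

for $q<1$, with equality at $q=(1-\xi_t)^{1/3}$. So $r_t^{2/3}=D_{t-1}^{1/3}-D_t^{1/3}$. Under the stated schedule, $r_t^2=D_0/T^3=D_{T-1}$. ∎

## Appendix E. Proof of the upper bound in Theorem 2.1

We run TaperWS as a region method, with the schedule of Theorem 3.3 and $r=\sqrt{\Delta_0}/T^{3/2}$. The first query is $K_0+B(0,r)$, where $K_0=[y_0,x_0]$.

Suppose $t<T$ and we know $W_t$, $x_{t-1}$, $y_{t-1}$ and $v_{t-1}$. Then we know the curve $x(q)$ in (3). Let $K_t$ be the closed convex hull of this curve and $y_{t-1}$. The next query is $K_t+B(0,r)$.

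Every $y(q)$ lies in $K_t$, so the answer includes each constraint that is tight or violated at any $y(q)$. This determines every $\partial\chi_t(y(q))$, and we can complete iteration $t$. Whatever $q$ results, $x_t$ and $y_t$ lie in $K_t$. The query therefore contains $S_{t+1}$, and its answer is a valid $W_{t+1}$.

It remains to bound the queries. For (PMN), $x(q)$ is the projection of

$$
\frac{2q^2v_{t-1}+qx_{t-1}}{1+q+q^2} \tag{13}
$$

onto the polyhedron defined by $W_t$, which contains $x^\star$. The point (13) is a convex combination of $0$, $v_{t-1}$ and $x_{t-1}$. These three points and $y_0$ all lie in $B(x^\star,\|y_0\|)$. By induction, $K_t\subseteq B(x^\star,\|y_0\|)$, so every query lies in $B(0,3\|y_0\|)$.

Projections are nonexpansive, so $x(q)$ is $O(\|y_0\|)$-Lipschitz in $q$. Joining $y_{t-1}$ to it by a segment shows that $K_t$ is the convex hull of a curve $\Gamma$ of length $O(\|y_0\|)$. Therefore

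$$
w\big(K_t+B(0,r)\big)\le r+\int\mathbb E\,|\langle\omega,\Gamma'(s)\rangle|\,ds\le r+O\big(\|y_0\|/\sqrt n\big).
$$

Dividing by $\sqrt{\Delta_0}$ gives the bound. ∎

## Appendix F. Proof of Theorem 4.1

**Part (a).** Setting $L_1=1-\theta$ in (7) and rescaling the remaining terms gives

$$
R_1=1,\qquad R_{j+1}^2=\min_{0<\theta<1}\Big[\frac1{\theta^2}+\frac{R_j^2}{1-\theta}\Big]. \tag{14}
$$

Let $r=\rho/R_T$ and $\Psi_t=E(y_t)+\|x_t-x^\star\|^2$. We maintain $\Psi_t\le r^2R_{T-t}^2$ for $t<T$. This holds for $t=0$ by (12).

During iteration $t<T$, query $[y_{t-1},x_{t-1}]+B(0,r)$. For $\theta\in(0,1]$, let

$$
x(\theta)=\operatorname*{argmin}_x\ \theta f_t(x)+(1-\theta)\|x-x_{t-1}\|^2.
$$

The quantity $\theta\|x(\theta)-x_{t-1}\|$ is continuous and tends to zero with $\theta$. If it stays below $r$ on $(0,1)$, then $x(1)$ lies in the capsule. In that case $f(x(1))=\min f_t\le\min f$, and we are done.

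Otherwise choose $\theta\in(0,1)$ where it equals $r$. Set $x_t=x(\theta)$ and $y_t=(1-\theta)y_{t-1}+\theta x_t$. The point $y_t$ lies in the capsule, so $E(y_t)=E_t(y_t)$ in the notation of Appendix B. Optimality gives $g\in\partial f_t(x_t)$ with $\theta g=-2(1-\theta)\delta$. Since $f_t\le f$, we still have $E_t(x_t)\le\langle g,z\rangle-\|z\|^2$. By convexity of $E_t$,

$$
\Psi_t\le(1-\theta)\big[E(y_{t-1})+\|z\|^2-2\langle\delta,z\rangle\big]=(1-\theta)\Big(\Psi_{t-1}-\frac{r^2}{\theta^2}\Big).
$$

By (14), the right side is at most $r^2R_{T-t}^2$. Finally $\Psi_{T-1}\le r^2$, so the query $B(x_{T-1},r)$ contains $x^\star$, and $\operatorname{argmin}f_T=x^\star$.

**Part (b).** Use the chain (1) with $\|y_0\|=2$, so that $\rho=1$. Let $e_0$ be the first standard basis vector. Draw $e_1,\dots,e_{T+1}$ without replacement from the other $n-1$ standard basis vectors. Add the constraints that these $n-1$ coordinates are nonnegative. Both $y_0$ and $x^\star$ satisfy them, so the solution is unchanged.

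Let the $L_j$ attain (7), and take

$$
\nu_j=\frac{L_{j-1}}{R_T^2(L_{j-1}-L_j)^2},\qquad 1\le j\le T.
$$

These weights sum to one, and $(L_{j-1}-L_j)/G_j=1/R_T$. Fix $r'\in(r,1/R_T)$, and perturb as in Appendix A so that each of these ratios still exceeds $r'$. Given the nonnegativity constraints, constraint $j\ge1$ now holds wherever $\zeta_j\le r'$.

During iteration $t$, the oracle returns $\psi$ restricted by the nonnegativity constraints and constraints $0,\dots,t-1$. If that answer is invalid, it returns $f$ instead. The first answer is valid whenever $\max_{S_t}\zeta_j<r'$ for all $t\le j\le T$.

Consider the simulated run that always gives the first answer, and condition on the method's random bits. Then $S_t$ depends only on $e_1,\dots,e_{t-1}$. It lies within distance $r$ of a linear subspace $V$ of dimension at most $k+1$. Let $P_V$ project onto $V$. For $x\in S_t$ and $j\ge t$,

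$$
\zeta_j(x)=\langle e_j,x\rangle\le r+6\|P_Ve_j\|,\qquad
\mathbb E\|P_Ve_j\|^2\le\frac{k+1}{n-T}.
$$

By Markov's inequality and a union bound, the real and simulated runs agree with probability tending to one as $n\to\infty$. The simulated output depends only on $e_1,\dots,e_T$, so it equals $x^\star$ with probability at most $1/(n-T-1)$.

**Part (c).** Term $j$ of (7) is at least $\frac14\big(\sqrt{L_{j-1}}-\sqrt{L_j}\big)^{-2}$. These $T$ differences sum to one, so convexity gives $R_T^2\ge T^3/4$. For the upper bound, substitute the $L_j$ from (8). The terms become $\frac14T(T+1)(1+1/i)$ for $i=1,\dots,T$. ∎
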